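# Learning, Stopgap Matches and the Failure of Assortative Matching in Frictional Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a random search market in which agents of unknown binary ability bargain with the owners of heterogeneous projects, and learn their ability while matched. Output is nonnegative, increasing, Lipschitz and strictly supermodular. All projects are equally informative, and they outnumber the agents. Without learning, the reputations that match with a given project form an interval. With learning, steady states exist and approach Becker's assortative allocation as frictions vanish. Nevertheless, no distribution-free sorting theorem of the Shimer–Smith kind survives. Suppose reputations drift or diffuse, however slowly. Then for every such technology and a topologically generic density of project qualities, there are arbitrarily high meeting rates at which *no* steady state is positively assortative. Some projects, of small but positive mass, are accepted at a low and at a high reputation and refused in between. The cause is a stopgap motive: an agent who expects to change partners soon tolerates a project that she would otherwise refuse.

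## 1 Introduction

Do more reputable agents work with better projects? When types are known, Shimer and Smith (2000) give conditions on the production function under which random search sorts positively, whatever the type distribution and the meeting rate. When ability is learned and there are no frictions, Eeckhout and Weng (2022) also obtain positive sorting. Young workers and new venture capitalists, however, face both obstacles. Partners take time to find, and ability is revealed only by working with them.

Pourbabaee (2024) combines the two in a decision problem with two project types. His agent solves a stopping problem whose exit option is the endogenous value of further search, and her matching sets are intervals of reputations. He gives project owners no bargaining power, and notes that this sets aside their strategic role. In this paper, I let the owners bargain and make both pools of searchers endogenous. I then ask which production functions guarantee interval matching sets and positive sorting.

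In the class that I study, none does once reputations drift or diffuse. The class contains the product technology $q\pi$ in quality $q$ and reputation $\pi$. Without learning, that technology sorts positively in every equilibrium. All projects here are equally informative, so the failure does not come from a wish to experiment with informative partners.

Instead, learning makes the *length* of a match depend on reputation. Suppose that a group of similar projects suits the reputations in $[\pi^-,\pi^+]$, and consider a slightly better project with a slightly higher price. Near $\pi^+$ its quality justifies its price. In the middle it does not, and the agent keeps searching to avoid overpaying for a long time. Near $\pi^-$ it is an even worse deal per unit of time. But the agent expects to leave the group soon, so she takes it as a stopgap and saves a round of search. The project's matching set therefore has a hole.

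The main difficulty is that prices, vacancies and the pool of unmatched agents all adjust, and need not be unique. I show that, for suitable populations and meeting rates, the hole appears in every equilibrium.

### 1.1 Organization of Results

Section 2 describes the economy. In Section 3, I write the steady state as a fixed-point and prove existence (Theorem 1).

Section 4 removes one force at a time. Without learning, matching sets are intervals (Proposition 1). As frictions vanish, the allocation becomes assortative (Theorem 2).

Section 5 contains the main result (Theorem 3). Under gradual learning, and at every sufficiently high meeting rate, a small change to any density of projects makes all equilibria non-assortative. Section 6 concludes. The longer proofs are in the appendix.

### 1.2 Related Literature

The market structure and the lattice definition of sorting are those of Shimer and Smith (2000), who identified convex matching sets as the key to extending Becker (1973). Bonneton and Sandmann (2025) show that non-stationarity can overturn the steady-state sorting conditions for non-transferable payoffs. Here the market is stationary and utility is transferable.

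Anderson and Smith (2010) find failures of sorting in a frictionless market where the information produced by a match depends on both partners. That channel is absent here. Papageorgiou (2014) combines search with learning about comparative advantage across a few occupations, and Moscarini (2005) with learning about match quality. My signals include those of Bolton and Harris (1999), Keller, Rady and Cripps (2005), and Keller and Rady (2010, 2015).

The agent's problem is adapted from Pourbabaee (2024), although his model is not nested in mine. In his, quality scales the rate of breakthroughs, a breakthrough ends the match, and a low type produces a net loss.

The idea that short horizons make searchers less selective goes back to Gronau (1971), and temporary matches appear in the non-stationary model of Smith (1992). Existence with fixed types is treated by Lauermann, Nöldeke and Tröger (2020), and frictionless limits by Gale (1987). To handle moving types, I borrow the occupation-measure view of stopping used by Bouveret, Dumitrescu and Tankov (2020).

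## 2 Model

### 2.1 Agents, Projects and Signals

**Agents.** There is a unit mass of agents with hidden ability $\theta\in\{L,H\}$. An agent's reputation $\pi$ is the common posterior that $\theta=H$. Agents exit at rate $\delta>0$ and are replaced by unmatched newborns. Newborn reputations have distribution $\Gamma$, with $\Gamma((0,1))>0$. Everyone discounts at rate $r>0$, and $\rho:=r+\delta$.

**Projects.** Projects are long-lived and have observable qualities $q\in Q=[\underline q,\bar q]$, where $0<\underline q<\bar q$. Their population is a finite measure $G$ with mass $|G|>1$. A project becomes available again when its match ends.

**Output.** A match yields the expected flow
$$f_q(\pi)=a(q)+q\pi,$$
where $a$ is nonnegative, nondecreasing and Lipschitz. Expected output is necessarily affine in $\pi$, and I label each project by the premium it pays for ability. Let $\bar f=\max f$, and let $C_f$ be a Lipschitz constant of $q\mapsto f_q$ in the sup norm.

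**Meetings.** Let $u$ and $\varphi$ be the measures of unmatched agents and available projects. Only they search, and the flow of meetings is $n=\kappa\,u\otimes\varphi$, with $\kappa>0$. Utility is transferable, and the agent receives a share $\beta\in(0,1)$ of the surplus. A pair separates when it is jointly optimal to do so.

**Reputation.** Reputation is frozen while the agent is unmatched. During a match, the market observes a Brownian motion with drift $\sigma\mathbf 1_{\{\theta=H\}}$, where $\sigma\ge0$. It also observes finitely many Poisson signals, with intensities $\lambda_i^H\neq\lambda_i^L$. The signals are independent given $\theta$, and output reveals nothing further. Write
$$\lambda_i(\pi)=\pi\lambda_i^H+(1-\pi)\lambda_i^L,\qquad \pi^i=\frac{\pi\lambda_i^H}{\lambda_i(\pi)},\qquad \Lambda=\sum_i(\lambda_i^H-\lambda_i^L).$$
Within a match, $\pi_t$ is a Feller martingale on $[0,1]$ with generator
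$$\mathcal L\psi=\underbrace{\tfrac12\sigma^2\pi^2(1-\pi)^2\psi''-\Lambda\pi(1-\pi)\psi'}_{=:\ \mathcal L^c\psi}+\sum_i\lambda_i(\pi)\big(\psi(\pi^i)-\psi(\pi)\big).\tag{2.1}$$
I call learning *gradual* if $\sigma>0$ or $\Lambda\ne0$. This excludes only the case in which reputation stands still between Poisson signals.

Let $P_t$ be the semigroup of this process and $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$ its resolvent. They act on functions from the left and on measures from the right, always in the $\pi$ coordinate. If agents were always matched, reputations would have the stationary distribution
$$F:=\delta\,\Gamma R_\delta .$$
I assume that output is positive $F$-almost everywhere. That is, either $a(\underline q)>0$ or $F(\{0\})=0$.

### 2.2 Values, Matching Sets and the Steady State

Let $w(\pi)$ be the value of an unmatched agent, and $p(q)/r$ the value of an available project. I call $p(q)$ the project's *price* and $\ell_q:=f_q-p(q)$ its *net flow*. The joint value of a match, less the owner's outside option, is
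$$v_q(\pi)=\sup_\tau \mathsf E_\pi\Big[\int_0^\tau e^{-\rho t}\ell_q(\pi_t)\,dt+e^{-\rho\tau}w(\pi_\tau)\Big].\tag{2.2}$$
Rejection corresponds to $\tau=0$. The surplus is $S_q:=v_q-w\geq 0$, and bargaining gives
$$\rho w(\pi)=\beta\kappa\int S_q(\pi)\,\varphi(dq),\qquad p(q)=(1-\beta)\kappa\int S_q(\pi)\,u(d\pi).\tag{2.3}$$
The matching set is $\mathcal M=\{(\pi,q):S_q(\pi)>0\}$, with sections $\mathcal M_q$ and $\mathcal M(\pi)$.

I use the following standard facts, valid for continuous $w$ (Peskir and Shiryaev, 2006). The function $v_q$ is continuous. The first exit time $\tau_q$ from $\mathcal M_q$ is optimal. The process $\int_0^te^{-\rho x}\ell_q(\pi_x)dx+e^{-\rho t}v_q(\pi_t)$ is a supermartingale, and it is a martingale up to $\tau_q$.

Let $m$ be the stock of matches, and $s$ the flow of rejections and voluntary separations. Both are finite nonnegative measures on $[0,1]\times Q$. With superscripts denoting marginals, stationarity requires
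$$m=(n-s)R_\delta,\tag{2.4}$$
$$\delta u+n^\Pi=\delta\Gamma+s^\Pi,\qquad \varphi+m^Q=G.\tag{2.5}$$
These imply $|u|+|m|=1$. Pairs stop optimally, possibly at random when indifferent, exactly when
$$\int v\,d(n+rm)=\int\ell\,dm+\int w\,ds.\tag{2.6}$$
Appendix A.1 verifies this equivalence.

**Definition 1 (Equilibrium).** An equilibrium consists of continuous functions $(w,p)$ and finite nonnegative measures $(u,\varphi,m,s)$ that satisfy (2.2)–(2.6).

**Definition 2 (Sorting and holes).** An equilibrium is *positively assortative* if, whenever $\pi<\pi'$ and $q<q'$,
$$(\pi,q'),(\pi',q)\in\mathcal M\quad\Longrightarrow\quad(\pi,q),(\pi',q')\in\mathcal M.$$
The *hole* of project $q$ is $\mathcal H_q:=\operatorname{conv}(\mathcal M_q)\setminus\mathcal M_q$.

## 3 Equilibrium as a Fixed-Point

### 3.1 Necessary Conditions

**Lemma 1 (Regularity).** *In every equilibrium:*

1. *$w$ and $v_q$ are convex, and $0\le w\le v_q\le\bar f/\rho$.*
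2. *$p$ is nonnegative and nondecreasing, and both $p$ and $q\mapsto\ell_q$ are $C_f$-Lipschitz.*
3. *$\|p\|\le\bar p:=\bar f+\bar f/(\beta(|G|-1))$, and $w$ is $2\bar p/\rho$-Lipschitz.*

None of these bounds depends on $\kappa$. The proof is in the appendix.

Next, say that $\psi$ *covers* $g$ if
$$\psi-e^{-\rho t}P_t\psi\ \ge\ \rho^{-1}(1-e^{-\rho t})\,g\qquad\text{for all }t>0.$$
Since $\ell_q$ is affine and $\pi_t$ is a martingale, $v_q$ covers $\ell_q$. A function that covers each member of a family also covers its supremum.

**Lemma 2 (Duality).**

1. *Let $\psi,g$ be bounded Borel functions of $(\pi,q)$, continuous in $\pi$, such that $\psi$ covers $g$ for each $q$. If $Z$ is a finite signed measure with $ZR_\rho\ge0$, then $\int\psi\,dZ\ge\int g\,d(ZR_\rho)$.*
2. *In equilibrium, (2.6) remains true when $n,m,s$ are multiplied by any Borel function $\chi:Q\to[0,1]$.*

*Proof.* Integrate the covering inequality against $ZR_\rho$. Its left side becomes $\int\int_0^te^{-\rho x}P_x\psi\,dx\,dZ$. Dividing by $t$ and letting $t\downarrow0$ proves part 1.

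By (2.4) and the resolvent identity,
$$m=(n+rm-s)R_\rho.\tag{3.1}$$
Part 1 and $v\ge w$ then give
$$\int\chi v\,d(n+rm)\ge\int\chi\ell\,dm+\int\chi w\,ds.$$
The same holds for $1-\chi$. The two inequalities add up to the equality (2.6), so both bind. ∎

### 3.2 Existence

**Theorem 1 (Existence).** *For every $\kappa>0$ and every population $G$ with $|G|>1$, an equilibrium exists.*

*Proof sketch.* Stopping times need not vary continuously with prices. The set of pairs $(m,s)$ that solve (2.4) and (2.6), however, is convex and has a closed graph. The appendix builds a fixed-point correspondence around this set.

## 4 Two Benchmarks

### 4.1 No Learning

**Proposition 1 (Sorting, absent learning).** *Suppose $\sigma=0$ and there are no Poisson signals. Then every $\mathcal M_q$ is an interval in every equilibrium. If $f_q(\pi)=q\pi$, every equilibrium is positively assortative.*

The first claim is immediate. Reputations are constant, so $\mathcal M_q=\{\ell_q>\rho w\}$, where $\ell_q$ is affine and $w$ is convex. The second is a two-population version of a case covered by Shimer and Smith (2000). The appendix gives a short proof.

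### 4.2 Vanishing Frictions

I now restore learning and let the meeting rate grow.

**Theorem 2 (Frictionless limit).** *Let $\kappa_j\to\infty$ and $G_j\to G$ weakly, with $|G|>1$, and choose an equilibrium for each $j$. Every subsequence has a further subsequence along which $(w_j,p_j)$ converge uniformly and $(u_j,\varphi_j,m_j)$ converge weakly. Mark any such limit by $\infty$, and put $\ell^*=\max_{q\in\operatorname{supp}G}\ell^\infty_q$. Then:*

1. *$u^\infty=0$, the reputation marginal of $m^\infty$ is $F$, and for all $x\in[0,1]$ and $q\in Q$,*
$$m^\infty\big((x,1]\times(q,\bar q]\big)=\min\big\{F((x,1]),\,G((q,\bar q])\big\}.\tag{4.1}$$
2. *$\ell_q^\infty(\pi)=\ell^*(\pi)$ on $\operatorname{supp}m^\infty$. Moreover, $w^\infty$ covers $\ell^*$, and $\rho w^\infty\ge\ell^*\ge f_{\underline q}$.*
3. *$S_q^\infty\equiv0$ for $q\in\operatorname{supp}G$, and $\kappa_j\varphi_j(O)\to\infty$ for every open set $O$ that meets $\operatorname{supp}G$.*

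Equation (4.1) is Becker's allocation, in which the two sides are paired by rank from the top down. Fast meetings do not by themselves imply that idleness disappears, because separations can also become arbitrarily frequent. The proof controls the net flow $n-s$ through Lemma 2.

## 5 Failure of Assortative Matching

Let $\mathcal D$ be the set of almost everywhere positive densities on $Q$ with mass greater than one, under the $L^1$ distance. It is a $G_\delta$ subset of $L^1(Q)$, and hence a Baire space.

**Theorem 3 (Generic failure).** *Fix any technology, signals, newborn distribution and parameters $r,\delta,\beta$ as in Section 2, and suppose learning is gradual.*

1. *For every $g\in\mathcal D$ and $\varepsilon>0$, there are $c>0$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, there is a nonempty open set of densities in $\mathcal D$, all within $\varepsilon$ of $g$, at which no equilibrium is positively assortative. Each of these equilibria has a nondegenerate interval of qualities $y$ with $F(\mathcal H_y)\ge c$.*
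2. *For a residual set of $g\in\mathcal D$, there are arbitrarily large $\kappa$ at which no equilibrium is positively assortative, and every equilibrium has a positive mass of projects with holes of positive $F$-measure.*

The open sets in part 1 contain smooth densities bounded away from zero. The bound $c$ on the size of the holes does not shrink as $\kappa$ grows.

### 5.1 Rungs and Stopgap Matches

Under gradual learning, $R_\alpha(\pi,\cdot)$ is absolutely continuous on $(0,1)$. Indeed, given $\theta$ and the Poisson counts, finite log odds are Gaussian if $\sigma>0$, and are affine in time with slope $-\Lambda\neq0$ otherwise. Hence $F$ is also absolutely continuous on $(0,1)$, where it has positive mass.

Call $x\in(0,1)$ *regular* if the distribution function of $F$ has a finite positive derivative at $x$. Then $F$-almost every interior point is regular.

Consider an interval $I=[\pi^-,\pi^+]$ with regular endpoints and length $\Delta$. Define a coordinate on $[0,1]$ by
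$$\xi(\pi)=\begin{cases}(\pi-\pi^-)/\Delta&\text{if }\sigma>0\text{ or }\Lambda>0\quad\text{(downward case)},\\ (\pi^+-\pi)/\Delta&\text{if }\sigma=0\text{ and }\Lambda<0\quad\text{(upward case)}.\end{cases}$$
In both cases, reputation can leave $I$ continuously through $\xi=0$. Put
$$\zeta=\inf\{t\ge0:\pi_t\notin I\},\qquad J=\{0.03\le\xi\le0.05\},\qquad I'=\{-1\le\xi\le2\}.$$

**Lemma 3 (Short intervals).** *Suppose learning is gradual, and fix a regular $\pi^-$. For every regular $\pi^+>\pi^-$ close enough to it:*

- *(a) Every Poisson signal received in $I$ moves the reputation out of $I$.*
- *(b) $F(J)>0$ and $\int_I\xi\,dF\ge0.49\,F(I)$.*
- *(c) $rR_\rho\mathbf 1_{I'}\le0.05$ on $[0,1]$.*
- *(d) $\mathsf E_\pi\zeta\le C\xi(\pi)$ on $I$, for some constant $C$.*
- *(e) If $0\le\xi(\pi)\le0.1$, then $\mathsf E_\pi\int_0^\tau e^{-\rho t}(\xi(\pi_t)-0.45)\,dt\le0$ for every stopping time $\tau\le\zeta$.*

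I call such an interval *short*. A population $G^\circ$ has a *rung* at $b$ for $I$ if $b$ is an isolated point of its support and
$$G^\circ(\{b\})=F(I),\qquad G^\circ((b,\bar q])=F((\pi^+,1]).$$
Becker's allocation then assigns $b$ to the reputations in $I$. Since $|G^\circ|>1$ and $\pi^+$ is regular, $b$ is interior to $Q$.

**Proposition 2 (Holes beside a rung).** *Suppose learning is gradual, $I$ is short, and $G^\circ$ has a rung at $b$ for $I$. Let $\kappa_j\to\infty$ and $B_j=[b-\kappa_j^{-2},b+\kappa_j^{-2}]$. Let $G_j\to G^\circ$ weakly, where $G_j$ has mass at most $\kappa_j^{-2}$ outside $B_j\cup\operatorname{supp}G^\circ$.*

*Then, for all large $j$, no equilibrium at $(\kappa_j,G_j)$ is positively assortative. Each has a nondegenerate interval of qualities $y$ with $F(\mathcal H_y)\ge F(J)/2$.*

*Proof sketch.* Let $k=\beta\kappa_j\varphi_j(B_j)$. Inside $I$, searching for the rung costs about $\rho w/k$. Take a project $y$ at distance of order $N/k$ from $b$, where $N$ is large but fixed.

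The owner of $y$ could imitate the matches that the rung makes. This keeps the price of $y$ high enough that it is the worse deal wherever $\xi\le0.46$. Over most of $J$, the cumulative loss from holding $y$ exceeds the search cost, and $y$ is refused. Near $\xi=0$ the match is brief, the loss is smaller than the search cost, and $y$ is accepted. Finally, $y$ cannot earn its price from these brief matches alone, so it is also accepted on the far side of $J$. The full proof is in Appendix A.7.

### 5.2 From a Rung to a Generic Population

*Proof of Theorem 3.* Let $G$ have density $g$, and fix a regular $\pi^-$. Since $0<F((\pi^-,1])<|G|$, there is an interior $b$ with $G((b,\bar q])=F((\pi^-,1])$. Choose a short interval $I=[\pi^-,\pi^+]$, and define $b'>b$ by $G((b,b'])=F(I)$.

Form $G^\circ$ by moving the mass of $(b,b']$ to $b$ and deleting the mass of $(2b-b',b)$. As $\pi^+\downarrow\pi^-$, we have $b'\downarrow b$. We may therefore assume that $|G^\circ|>1$ and that the total variation norm of $G^\circ-G$ is below $\varepsilon/4$. By construction, $G^\circ$ has a rung at $b$ for $I$.

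Spread the atom uniformly over $[b-\kappa^{-2},b+\kappa^{-2}]$, and call the resulting density $g_\kappa$. The set
$$\mathcal O_\kappa=\{g'\in\mathcal D:\|g'-g_\kappa\|_1<\kappa^{-2}\}$$
is nonempty and open, and lies within $\varepsilon$ of $g$ for large $\kappa$. Any sequence $\kappa_j\to\infty$ with $g_j\in\mathcal O_{\kappa_j}$ satisfies the hypotheses of Proposition 2. Its conclusion therefore holds throughout $\mathcal O_\kappa$ for all large $\kappa$. This proves part 1, with $c=F(J)/2$.

For each integer $l$, part 1 provides an open dense set of densities at which the failure occurs for some $\kappa>l$. Intersecting over $l$ proves part 2. ∎

**Remark 1.** The hole does not come from indifference. The proof shows that the refusals survive a small subsidy to the match. Also, (2.4) and (2.5) give $u\ge\delta\Gamma/(\delta+\kappa|G|)$ and $\varphi\ge\delta G/(\delta+\kappa)$. So if $\Gamma$ has a positive density, both the refusals and the acceptances on either side occur on the equilibrium path.

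**Remark 2.** Theorem 3 concerns the shape of the matching sets. Aggregate mismatch still vanishes, by Theorem 2, and the projects for which I exhibit holes have mass at most $\kappa^{-2}$. Genericity is topological. I do not claim that a given smooth density fails to sort at all large $\kappa$.

## 6 Concluding Remarks

With fixed types, a pair matches when its output exceeds the sum of its flow outside options. With learning, the decision also depends on how long the pair expects to stay together. That horizon is shaped by the other projects on offer. For the increasing supermodular technologies studied here, no restriction on output can neutralize this effect under gradual learning. A sorting theorem for such markets must also restrict the population or the frictions, or use a weaker notion of sorting.

I leave open whether a shape restriction on the project density, such as log-concavity, restores intervals. I also leave open the case $\sigma=\Lambda=0$ with informative Poisson signals.

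## Appendix A: Proofs

### A.1 Interpretation of the Equilibrium Conditions

Suppose each meeting uses a randomized stopping time $\tau$. The induced measures are
$$m(\cdot)=\int\mathsf E_\pi\int_0^\tau e^{-\delta t}\mathbf 1_{\{(\pi_t,q)\in\cdot\}}dt\,dn,\qquad s(\cdot)=\int\mathsf E_\pi\big[e^{-\delta\tau}\mathbf 1_{\{(\pi_\tau,q)\in\cdot\}}\big]dn.$$
They satisfy (2.4) by the strong Markov property.

For the converse, I use the theorem of Rost (1971). For a transient standard Markov process with potential kernel $R$ and finite measures $n,s$, the measure $s$ is obtained from $n$ by randomized stopping if and only if $sR\le nR$. Apply this to $(\pi_t,q)$ killed at rate $\delta$. It shows that every nonnegative solution of (2.4) has the above form.

Let $Y_t\ge0$ be the excess of $v_q(\pi_t)$ over the expected continuation payoff from $\tau$ at time $t$. The identity
$$e^{-\delta t}=e^{-\rho t}+r\int_0^te^{-\delta x}e^{-\rho(t-x)}dx$$
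shows that the left side of (2.6) exceeds the right side by
$$\int\mathsf E_\pi\Big[Y_0+r\int_0^\tau e^{-\delta t}Y_t\,dt\Big]dn.$$
Continuations of an optimal rule are optimal. Hence this expression vanishes exactly when $\tau$ is optimal for $n$-almost every meeting.

### A.2 Proof of Lemma 1

By (2.3), $w$ and $p$ are nonnegative. Moreover, $w$ is the fixed-point of the sup-norm contraction
$$Tw=\frac{\beta\kappa\int v_q\,\varphi(dq)}{\rho+\beta\kappa|\varphi|}.\tag{A.1}$$
Take $C\ge\max\{\bar f,\|p\|\}/\rho$. Let $\mathcal W_C$ consist of the functions with values in $[0,\bar f/\rho]$ that are suprema of affine functions bounded by $C$ in absolute value on $[0,1]$. This set is convex and compact, and its members are convex and $2C$-Lipschitz.

Suppose the exit option belongs to $\mathcal W_C$. Fix a stopping rule based on the signals, together with a rule that selects one of the exit option's affine minorants upon stopping. Conditioning on $\theta$ shows that the resulting payoff is affine in the prior and bounded by $C$. Since $v_q$ is the supremum of such payoffs, $v_q\in\mathcal W_C$. Thus $T$ preserves $\mathcal W_C$, and its fixed-point lies there. This proves part 1.

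Let $q'>q$. The surplus depends on quality only through the net flow, and is monotone in it. If $p(q')<p(q)$, then $\ell_{q'}\ge\ell_q$, and (2.3) gives $p(q')\ge p(q)$. If $p(q')-p(q)>\|f_{q'}-f_q\|$, then $\ell_{q'}\le\ell_q$, and (2.3) gives $p(q')\le p(q)$. Both are contradictions, so
$$0\le p(q')-p(q)\le\|f_{q'}-f_q\|.$$
Part 2 follows.

Finally, (2.3) implies
$$\beta\int p\,d\varphi=(1-\beta)\rho\int w\,du\le\bar f.\tag{A.2}$$
Since $|\varphi|\ge|G|-1$ and $p$ varies by at most $\bar f$, we get $\|p\|\le\bar p$. Taking $C=\bar p/\rho$ completes part 3. ∎

### A.3 Proof of Theorem 1

Put $C=\max\{\bar f,\kappa\bar f/\rho\}/\rho$. Consider the tuples $(w,p,u,\varphi)$ in which $w\in\mathcal W_C$, $p:Q\to[0,\kappa\bar f/\rho]$ is $C_f$-Lipschitz, $|u|\le1$ and $\varphi\le G$. With the uniform and weak topologies, they form a compact convex set.

Given such a tuple, let $\Sigma$ be the set of nonnegative pairs $(m,s)$ that satisfy (2.4) and (2.6). It is convex, and it contains the pair generated by the times $\tau_q$. Its members satisfy $\delta m^Q+s^Q=\kappa|u|\varphi$, so their masses are uniformly bounded. The function $v$ is continuous in $(\pi,q)$ and depends continuously on $(w,p)$, and $R_\delta$ preserves continuity. Hence $\Sigma$ is compact-valued and has a closed graph.

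Set $w'=Tw$. Let $p'(q)$ be the unique $x\in[0,\kappa\bar f/\rho]$ solving
$$x=(1-\beta)\kappa\int S[f_q-x;w]\,du,$$
where $S[\ell;w]$ is the surplus with net flow $\ell$ and exit option $w$. The root exists and is unique because the right side is continuous, nonincreasing and valued in the same interval. As in Lemma 1, $p'$ is $C_f$-Lipschitz. By uniqueness and compactness, it depends continuously on $(w,u)$.

For $(m,s)\in\Sigma$, set
$$u'=\frac{\delta\Gamma+s^\Pi}{\delta+\kappa|\varphi|},\qquad\varphi'=\frac{\kappa\varphi-\delta m^Q+\delta G}{\kappa+\delta}.$$
Then $|u'|\le1$ and $0\le\varphi'\le G$. The resulting correspondence has nonempty compact convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed-point, and any fixed-point satisfies (2.2)–(2.6). ∎

### A.4 Proof of Proposition 1

Only the second claim remains. Without learning, $S_q=(\ell_q-\rho w)^+/\rho$. With $\nu=\beta\kappa\varphi/\rho$, equation (2.3) becomes
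$$\rho w(\pi)=\max_{E\subseteq Q}\frac{\int_E\ell_q(\pi)\,\nu(dq)}{1+\nu(E)},\tag{A.3}$$
and the maximum is attained at $E=\mathcal M(\pi)$. The analogous formula for $p$ writes it as a maximum of affine functions of $q$ with nonpositive intercepts. So $p$ is convex, $p(q)/q$ is nondecreasing, and each $\mathcal M(\pi)$ is an interval.

Let $\pi_1<\pi_2$ and $q_1<q_2$, with $(\pi_1,q_2),(\pi_2,q_1)\in\mathcal M$.

If $(\pi_2,q_2)\notin\mathcal M$, then $\mathcal M(\pi_2)$ lies below $q_2$. By (A.3), $\rho w$ has a supporting line at $\pi_2$ with slope at most $q_2$. Hence $\rho w(\pi_1)\ge\ell_{q_2}(\pi_1)$, a contradiction.

If $(\pi_1,q_1)\notin\mathcal M$, then $\mathcal M(\pi_1)$ lies above $q_1$. Each $q\in\mathcal M(\pi_1)$ has $\pi_1>p(q)/q\ge p(q_1)/q_1$, and so
$$\frac{\ell_q(\pi_2)}{\ell_q(\pi_1)}\ge\frac{\ell_{q_1}(\pi_2)}{\ell_{q_1}(\pi_1)}>0.$$
Use $E=\mathcal M(\pi_1)$ in (A.3) at $\pi_2$, together with $\rho w(\pi_1)\ge\ell_{q_1}(\pi_1)$. This gives $\rho w(\pi_2)\ge\ell_{q_1}(\pi_2)$, again a contradiction. ∎

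### A.5 Proof of Theorem 2

Compactness follows from Lemma 1. Along a convergent subsequence, $v$ and $S$ also converge uniformly. In this proof I omit the superscript $\infty$.

Let $Q_0=\{q:S_q\equiv0\}$, which is closed. By (2.3), $\int S_q(\pi)\varphi(dq)=0$ for every $\pi$. So $Q_0$ contains $\operatorname{supp}\varphi$, which is nonempty because $|\varphi|\ge|G|-1$. For $q\in Q_0$ we have $w=v_q$. Hence $w$ covers $\ell^0:=\max_{q\in Q_0}\ell_q$.

If $q\notin Q_0$, then (2.3) shows that $\kappa_j\varphi_j$ is bounded on a neighborhood of $q$. Let $\chi:Q\to[0,1]$ be continuous and equal to one on a neighborhood of $Q_0$. Then $(1-\chi)n_j$ has bounded mass. So does $(1-\chi)s_j$, because $s_j^Q\le n_j^Q$. Since $(n_j-s_j)^\Pi=\delta(\Gamma-u_j)$, the signed measures
$$Z_j=[\chi(n_j+rm_j-s_j)]^\Pi$$
have bounded total variation. By (3.1), $Z_jR_\rho=(\chi m_j)^\Pi\ge0$. Parts 2 and 1 of Lemma 2, in that order, give
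$$\frac{\int\chi p_j\,d\varphi_j}{1-\beta}=\int\chi S_j\,dn_j\le\int\chi\ell_j\,dm_j-\int w_j\,dZ_j\le\int\chi(\ell-\ell^0)\,dm_j+o(1).$$
Let $j\to\infty$, and then $\chi\downarrow\mathbf 1_{Q_0}$. We obtain
$$0\le\frac{\int p\,d\varphi}{1-\beta}\le\int_{\{q\in Q_0\}}(\ell-\ell^0)\,dm\le0.\tag{A.4}$$

Thus $p=0$ on $\operatorname{supp}\varphi$, and so $\ell^*\ge f_{\underline q}$ and $\ell^0\ge f_{\underline q}$. Letting $t\to\infty$ in the covering inequality gives $\rho w\ge\ell^0$. By (A.2), $\int w\,du=0$, so $u$ is concentrated on $\{f_{\underline q}=0\}\subseteq\{0\}$. Since $0$ is absorbing, (2.4) and (2.5) give $m^\Pi=F-u$. In particular $u\le F$. Output is positive $F$-almost everywhere, so $u=0$ and $m^\Pi=F$.

For open $O$, we have $G_j(O)\le\varphi_j(O)(1+\kappa_j|u_j|/\delta)$. If $\kappa_j\varphi_j(O)$ is bounded along a subsequence, it follows that $G(O)=0$. Hence $\operatorname{supp}G\subseteq Q_0$, and part 3 holds. Since $\ell^*\le\ell^0$ and $m^Q\le G$, part 2 now follows from (A.4).

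By part 2, any two points of $\operatorname{supp}m$ satisfy $(\pi'-\pi)(q'-q)\ge0$. Fix $x$ and $q$. Suppose some $(\pi_0,q_0)\in\operatorname{supp}m$ has $\pi_0>x$ and $q_0\le q$. Every $q'>q$ in $\operatorname{supp}G$ then has
$$p(q')\ge f_{q'}(\pi_0)-f_{q_0}(\pi_0)>0.$$
These projects are therefore fully matched, and their partners have reputations of at least $\pi_0$. The left side of (4.1) then equals $G((q,\bar q])$. If no such point exists, it equals $F((x,1])$. It never exceeds either quantity, which proves (4.1). ∎

### A.6 Proof of Lemma 3

Part (a) follows from continuity, because $\pi^i\ne\pi$ at $\pi=\pi^-$. By regularity of $\pi^-$, the law of $\xi$ under $F(\cdot\mid I)$ tends to the uniform law as $\Delta\to0$. This gives (b). The functions $R_\rho\mathbf 1_{I'}$ are upper semicontinuous and decrease to $R_\rho\mathbf 1_{\{\pi^-\}}=0$. Dini's theorem gives (c).

Let $\psi\ge0$ be $C^1$ and piecewise $C^2$ on $I$. Apply Itô's formula to the process killed at the first Poisson signal. In view of (a), for $\alpha\ge0$ and bounded $\tau\le\zeta$,
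$$\mathsf E_\pi\int_0^\tau e^{-\alpha t}(-\mathcal L^c\psi)(\pi_t)\,dt\le\psi(\pi).\tag{A.5}$$
Take $\psi=\xi(1-\xi)$ if $\sigma>0$, and $\psi=\xi$ if $\sigma=0$. For small $\Delta$, the function $-\mathcal L^c\psi$ is bounded below on $I$ by a positive constant. With $\alpha=0$, this gives (d).

If $\sigma=0$, then $\xi(\pi_t)$ decreases until $\zeta$, and (e) is immediate. If $\sigma>0$, take
$$\psi=\frac{\Delta^2\,\big((\xi-0.1)^+\big)^2(1-\xi)}{3\sigma^2(\pi^-)^2(1-\pi^-)^2}.$$
Then $-\mathcal L^c\psi$ equals $0$ for $\xi<0.1$, and equals $\xi-0.4+O(\Delta)$ for $\xi>0.1$. For small $\Delta$ it is therefore at least $\xi-0.45$. Since $\psi=0$ where $\xi\le0.1$, inequality (A.5) with $\alpha=\rho$ gives (e), by dominated convergence for unbounded $\tau$. ∎

### A.7 Proof of Proposition 2

The value functions need not be smooth, so I work with difference quotients. Define
$$A_t\psi=\frac{\psi-e^{-\rho t}P_t\psi}{t},\qquad\bar A\psi=\limsup_{t\downarrow0}A_t\psi.$$

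**Lemma A.1.** *In any equilibrium:*

1. *$|A_tv_q|\le\bar p$, $|A_tw|\le\bar p$, and $\liminf_{t\downarrow0}A_tv_q\ge\ell_q$.*
2. *If $S_q(\pi)>0$, then $A_tv_q(\pi)\to\ell_q(\pi)$. If $S_q(\pi)=0$, then $A_tS_q(\pi)\le0$.*
3. *If $\psi$ is continuous and $A_t\psi$ is uniformly bounded above, then for every $\alpha>0$ and stopping time $\tau$,*
$$\psi(\pi)\le\mathsf E_\pi\Big[\int_0^\tau e^{-\alpha t}\big(\bar A\psi+(\alpha-\rho)\psi\big)(\pi_t)\,dt+e^{-\alpha\tau}\psi(\pi_\tau)\Big].\tag{A.6}$$

*Proof.* Convexity gives $P_tv_q\ge v_q$, so $A_tv_q\le\rho v_q\le\bar f$. The lower bounds hold because $v_q$ covers $\ell_q$. Equation (A.1) transfers the bound $\bar p$ to $w$.

Suppose $S_q(\pi)>0$. Use the martingale property up to $\tau_q$, and the strong Markov property with part 1 afterwards. This gives
$$tA_tv_q(\pi)=\rho^{-1}(1-e^{-\rho t})\ell_q(\pi)+O(t)\,\mathsf P_\pi(\tau_q<t).$$
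The last probability tends to zero. The second claim in part 2 follows from $S_q\ge0$.

For part 3, the function $\psi_t=t^{-1}\int_0^te^{-\rho x}P_x\psi\,dx$ lies in the domain of the generator. It satisfies $(\rho-\mathcal L)\psi_t=A_t\psi$ and converges uniformly to $\psi$. Apply Dynkin's formula to $\psi_t$, and then the reverse Fatou lemma. ∎

I first fix the constants. Let $O_2=\{0.02<\xi<0.08\}$, with exit time $\zeta_2$, and let $\pi_2$ satisfy $\xi(\pi_2)=0.06$. Define
$$\mu(E)=\mathsf E_{\pi_2}\int_0^{\zeta_2}e^{-\rho t}\mathbf 1_E(\pi_t)\,dt.$$
This measure has a positive density on $J$. If $\sigma>0$, it is the Green measure of a nondegenerate diffusion killed at a bounded rate. If $\sigma=0$, the reputation crosses $J$ before any signal with positive probability. Therefore $F|_J\ll\mu$, and I can fix $N$ so large that
$$\mu(E)\le\frac{6\bar f}{N\Delta}\quad\Longrightarrow\quad F(E\cap J)\le\frac{F(J)}2.\tag{A.7}$$

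Choose any equilibrium for each $j$, and suppress the index $j$. Put $k=\beta\kappa\varphi(B)$, and choose any $\eta\in[N/k,2N/k]$. Let $y=b+\eta$ in the downward case and $y=b-\eta$ in the upward case.

I show that, for large $j$, $F(\mathcal H_y)\ge F(J)/2$ and sorting fails. Since the choices are arbitrary, this proves the proposition. It suffices to argue along a subsequence that converges as in Theorem 2.

**Step 1: the limit.** Let $K=\operatorname{supp}G^\circ\setminus\{b\}$ and $\gamma=\operatorname{dist}(b,K)>0$. By (4.1), the limit matches all of the rung to $F|_I$. Higher reputations are matched above $b$, and lower ones below $b$.

The endpoints of $I$ are regular. So $\operatorname{supp}m^\infty$ contains $(\pi^\pm,b)$, and also $(\pi^\pm,b^\pm)$ for some $b^-<b<b^+$ in $K$. The function $\ell_b-\ell_q$ is affine with slope $b-q$. Part 2 of Theorem 2 therefore gives
$$\ell_b^\infty-\ell_q^\infty\ge\gamma\operatorname{dist}(\cdot,\partial I)\ \text{ on }I\text{ for }q\in K,\qquad\ell^*-\ell_b^\infty\ge\gamma\operatorname{dist}(\cdot,I)\ \text{ on }[0,1].\tag{A.8}$$
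It also gives
$$p^\infty(b)\ge f_b(\pi^-)-f_{b^-}(\pi^-)>0,\qquad\rho w^\infty\ge\ell_b^\infty\ge f_{\underline q}(\pi^-)>0\ \text{ on }I.$$

Moreover, $\varphi(B)\to0$, $k\to\infty$ and $\sup_{q\in K}\|S_q\|\to0$. The reputation marginal $m_B$ of the matches with qualities in $B$ converges weakly to $F|_I$. Since $k=O(\kappa)$, we have $\kappa^{-2}=o(\eta)$.

Define $X=\beta\kappa\int_KS_q\,\varphi(dq)$. Equation (2.3) and the assumption on $G_j$ yield
$$\rho w=kS_b+X+O(1/\kappa)\quad\text{uniformly}.\tag{A.9}$$
In particular, $S_b\le2\bar f/k$ for large $j$.

**Step 2: the search cost inside $I$.** Let $O$ be an open interval whose closure lies in the interior of $I$. By (A.8), there is $\epsilon>0$ such that, for large $j$, $\ell_q\le\ell_b-2\epsilon$ on $O$ for all $q\in K$.

Fix $\pi\in O$, and let $k_\pi=\beta\kappa\varphi(K\cap\mathcal M(\pi))$. Take a sequence $t\downarrow0$ along which $A_tX(\pi)\to\bar AX(\pi)$ and $A_tw(\pi)$ converges to some $\omega$. Apply Lemma A.1 to the definition of $X$, and then to the identity $X=\rho w-\beta\kappa\int_{Q\setminus K}S_q\,d\varphi$. This gives
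$$\bar AX(\pi)\le k_\pi\big(\ell_b(\pi)-2\epsilon-\omega\big),\qquad\bar AX(\pi)\le C+k\big(\omega-\ell_b(\pi)\big),$$
with $C$ independent of $j$ and $\pi$.

If $\omega\ge\ell_b(\pi)-\epsilon$, the first bound is at most $-\epsilon k_\pi$. Otherwise, the second is at most $C-\epsilon k$. Now $X(\pi)\le k_\pi\sup_K\|S_q\|$ and $X\le\bar f$. So there are constants $\alpha_j\to\infty$ with $\bar AX\le(\rho-\alpha_j)X$ on $O$.

By (A.6), $X(\pi)\le\bar f\,\mathsf E_\pi e^{-\alpha_j\zeta_O}\to0$, where $\zeta_O$ is the exit time from $O$. With (A.9), this proves
$$kS_b(\pi)\to\rho w^\infty(\pi)>0\qquad\text{for every }\pi\text{ in the interior of }I.\tag{A.10}$$

I also need an upper bound on $\bar Aw$. By (2.3) and Lemma A.1,
$$\rho\bar Aw(\pi)\le\beta\kappa\int_{\mathcal M(\pi)}\big(\ell_q(\pi)-\bar Aw(\pi)\big)\,\varphi(dq).$$
Suppose $\pi\in O$ and $\bar Aw(\pi)>\ell_b(\pi)+C_f\kappa^{-2}$. The integrand is then negative on $K\cup B$, so the right side is at most $O(1/\kappa)$. The left side is positive and bounded away from zero. Hence, for large $j$,
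$$\bar Aw\le\ell_b+C_f\kappa^{-2}\quad\text{on }O.\tag{A.11}$$

**Step 3: matches end when the reputation leaves $I$.** Let $\tau$ be either $\tau_b$ or $\tau_y$. Both $v_b$ and $v_y$ converge uniformly to $w^\infty$. Thus, uniformly in $\pi$,
$$w^\infty(\pi)=\mathsf E_\pi\Big[\int_0^\tau e^{-\rho t}\ell_b^\infty(\pi_t)\,dt+e^{-\rho\tau}w^\infty(\pi_\tau)\Big]+o(1).$$
Since $w^\infty$ covers $\ell^*$, we can apply (A.6) to $-w^\infty$. It shows that $w^\infty(\pi)$ is at least the same expectation with $\ell^*$ in place of $\ell_b^\infty$. By (A.8),
$$\sup_\pi\mathsf E_\pi\int_0^\tau e^{-\rho t}\operatorname{dist}(\pi_t,I)\,dt\to0.\tag{A.12}$$

Fix $\pi$ and $\epsilon>0$. The variable $\int_0^{\zeta+\epsilon}e^{-\rho t}\operatorname{dist}(\pi_t,I)\,dt$ does not depend on $j$. It is almost surely positive, because $\zeta<\infty$, $I$ is closed and paths are right-continuous. So (A.12) forces $\mathsf P_\pi(\tau>\zeta+\epsilon)\to0$. It follows that
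$$\mathsf E_\pi\int_{\tau\wedge\zeta}^\tau e^{-\rho t}dt\to0\qquad\text{for each fixed }\pi\in[0,1].\tag{A.13}$$

**Step 4: the price of $y$.** Write $D=v_y-v_b$, and define the number $z$ by
$$h:=\ell_y-\ell_b=\eta\Delta(\xi-z).$$
Since $\|h\|\le C_f\eta$, the numbers $z$ are bounded. Using each project's optimal stopping time for the other project gives
$$\mathsf E_\pi\int_0^{\tau_b}e^{-\rho t}h(\pi_t)\,dt\le D(\pi)\le\mathsf E_\pi\int_0^{\tau_y}e^{-\rho t}h(\pi_t)\,dt.\tag{A.14}$$
For a constant $C$, we have $h\le\eta\Delta(1-z)^+\mathbf 1_{I'}+C\eta\operatorname{dist}(\cdot,I)$. So (A.12) and Lemma 3(c) imply
$$r\sup D\le0.05\,\eta\Delta(1-z)^++o(\eta).\tag{A.15}$$

Now restrict all measures to $q\in B$. Part 1 of Lemma 2, together with (3.1) and $v_y\ge w$, gives
$$\int_Bv_y\,d(n+rm)\ge\int_B\ell_y\,dm+\int_Bw\,ds.$$
Subtracting the equality in part 2 of that lemma yields
$$\int_B(v_y-v_q)\,d(n+rm)\ge\int_B(\ell_y-\ell_q)\,dm.$$
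The mass of $n$ may diverge. However, (2.3) and $\varphi(B)\to0$ give
$$\int_B(v_y-v_q)\,dn=\frac1{1-\beta}\int_B\big(p(y)-p(q)\big)\,\varphi(dq)=o(\eta).$$
Hence $\int h\,dm_B\le r\int D\,dm_B+o(\eta)$. By (A.15) and Lemma 3(b),
$$0.49-z\le0.05(1-z)^++o(1).$$
Therefore $z>0.46$ for large $j$.

**Step 5: refusal on $J$.** By Lemma 3(a), the exit point $x$ from $O_2$ is either outside $I$ or an endpoint of $O_2$. For each such $x$, combine (A.14), (A.13) and $h\le\eta\Delta(\xi-0.45)$. Outside $I$ we have $\zeta=0$, and at the endpoints Lemma 3(e) applies. In both cases $\limsup D(x)/\eta\le0$. Since $D/\eta$ is uniformly bounded,
$$\mathsf E_{\pi_2}\big[e^{-\rho\zeta_2}D(\pi_{\zeta_2})\big]\le o(\eta).$$

On $O_2\cap\mathcal M_y$, Lemma A.1 gives $\bar AD\le h\le-0.37\eta\Delta$. On $O_2\setminus\mathcal M_y$, the same lemma and (A.11) give $\bar AD\le\bar Aw-\ell_b\le C_f\kappa^{-2}$. Applying (A.6) with $\alpha=\rho$, we find
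$$-\frac{2\bar f}k\le-S_b(\pi_2)\le D(\pi_2)\le-0.37\,\eta\Delta\,\mu(\mathcal M_y)+o(\eta).$$
Because $\eta k\ge N$, it follows that $\mu(\mathcal M_y)\le6\bar f/(N\Delta)$ for large $j$. By (A.7),
$$F(J\setminus\mathcal M_y)\ge F(J)/2.\tag{A.16}$$

This step used only $z\ge0.45$. Holding $w$ fixed, it therefore still applies after adding a subsidy of $0.01\eta\Delta$ to $\ell_y$, as claimed in Remark 1.

**Step 6: acceptance as a stopgap.** By Lemma 3(d), I can fix $\pi_1$ with $0<\xi(\pi_1)<0.03$ and $2NC_f\,\mathsf E_{\pi_1}\zeta<f_{\underline q}(\pi^-)$. Equations (A.10), (A.13) and (A.14) give
$$\liminf kS_y(\pi_1)\ge\rho w^\infty(\pi_1)-2NC_f\,\mathsf E_{\pi_1}\zeta>0.$$
So $(\pi_1,y)\in\mathcal M$ for large $j$.

By (A.10), $F(J\setminus\mathcal M_b)\to0$. Together with (A.16), this provides $\pi'\in J$ with $(\pi',b)\in\mathcal M$ and $(\pi',y)\notin\mathcal M$. In the downward case, $\pi_1<\pi'$ and $y>b$. In the upward case, both inequalities are reversed. Either way, the equilibrium is not positively assortative.

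**Step 7: acceptance on the far side of $J$.** Suppose, along a subsequence, that $\mathcal M_y\subseteq\{\xi\le0.1\}$. Put
$$\Theta(\pi)=\mathsf E_\pi\int_0^{\tau_y}e^{-\rho t}dt,\qquad\bar g=\sup_\pi\big(\ell_y+\bar A(-w)\big)(\pi)<\infty.$$
Before $\tau_y$, we have $h\le-0.35\eta\Delta$. So (A.14) gives $S_b-S_y\ge0.35\eta\Delta\,\Theta$. Applying (A.6) to $-w$ gives $S_y\le\bar g\,\Theta$. Since $p(y)\to p^\infty(b)>0$, we must have $\bar g>0$ for large $j$. Integrating against $(1-\beta)\kappa u$ yields
$$p(b)-p(y)\ge0.35\,\eta\Delta\,p(y)/\bar g>0.\tag{A.17}$$

In the downward case $y>b$, and (A.17) contradicts the monotonicity of $p$.

In the upward case, the left side of (A.17) is at most $C_f\eta$, so $\bar g$ stays bounded away from zero. Here $\sigma=0$ and the drift points upward. For every convex Lipschitz $\psi$, with right derivative $\psi'_+$,
$$A\psi:=\lim_{t\downarrow0}A_t\psi=\rho\psi-|\Lambda|\pi(1-\pi)\psi'_+-\sum_i\lambda_i(\pi)\big(\psi(\pi^i)-\psi(\pi)\big).$$
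Let $x_j\to x$. If $x\in(0,1)$, convexity and uniform convergence give $\limsup w'_+(x_j)\le(w^\infty)'_+(x)$. If $x\in\{0,1\}$, the drift term vanishes in the limit, because the slopes are uniformly bounded. In both cases,
$$\liminf Aw(x_j)\ge Aw^\infty(x)\ge\ell^*(x)\ge\ell_b^\infty(x).$$
By compactness, $\limsup\bar g\le0$, which is a contradiction.

Thus, for large $j$, $\mathcal M_y$ contains a point with $\xi>0.1$. By Step 6, it also contains a point with $\xi<0.03$. Consequently $J\setminus\mathcal M_y\subseteq\mathcal H_y$, and (A.16) completes the proof. ∎
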